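# How Smooth Is the State-Price Density? Risk Premia and Minimax Rates in Gaussian Stochastic-Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimators of the state-price density (SPD) assume that option prices are smooth in the strike. We derive this smoothness from restrictions on risk premia. Let prices be continuous, and let volatility be a smooth, increasing function, bounded above and away from zero, of a Gaussian factor with Hurst exponent $\alpha\in(0,1)$ that is imperfectly correlated with returns. On any compact range of strikes, the call-pricing functions allowed by a bound on instantaneous Sharpe ratios lie between two Hölder–Zygmund balls of order $3+2\alpha$. Given $n$ quotes with Gaussian errors, a fixed fraction of them at the target date and expiration, the pointwise minimax rate for the SPD is $n^{-(1+2\alpha)/(7+4\alpha)}$, even when the law of asset prices is known. We also find the exact rates under Hansen–Jagannathan and entropy bounds. Under an entropy bound, uniformly consistent estimation is possible if and only if $\alpha>1/4$.

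---

The state-price density, or SPD, assigns a price to every future value of an asset. By Breeden and Litzenberger (1978), it is the second derivative of the call price with respect to the strike. Differentiating noisy prices twice is costly, and the cost depends on how smooth the pricing function is. Aït-Sahalia and Lo (1998) made this precise: with $n$ quotes, $d$ regressors and $p$ derivatives, their kernel estimator converges at the rate $n^{-(p-2)/(d+2p)}$. They take $p=4$, and note that the rate approaches $n^{-1/2}$ as $p$ grows.

They also argue that a chief merit of the method is that it needs no hypothesis on risk premia. Their justification of smoothness, however, concerns a one-factor diffusion (their footnote 16), in which no risk premium enters option prices. Elsewhere they name stochastic volatility as a likely omitted variable and recommend long-memory versions of it. Once volatility is stochastic, the SPD depends on the price of volatility risk, and an assumption about $p$ becomes a hypothesis about that price.

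In this paper we identify the hypothesis. We fix the law of asset prices, a continuous model in which volatility is a bounded, nondegenerate function of a Gaussian factor with Hurst exponent $\alpha$, imperfectly correlated with returns. We then let the price of volatility risk be any adapted process that obeys a standard economic bound. Three conclusions follow.

First, a bound on instantaneous Sharpe ratios is equivalent, up to constants and on a compact range of strikes, to a smoothness assumption of order $p=3+2\alpha$. Every admissible pricing function is this smooth, and every small perturbation of this smoothness is generated exactly by an admissible premium. Diffusive volatility, $\alpha=1/2$, gives the value $p=4$ chosen by Aït-Sahalia and Lo, in its Zygmund form.

Second, this limits how far their rate can be improved. With randomly drawn strikes and Gaussian quote errors, no estimator of today's SPD converges uniformly faster than $n^{-(1+2\alpha)/(7+4\alpha)}$. This remains true if the econometrician knows the law of asset prices, observes volatility continuously, and pools arbitrary dates and maturities. The exponent is $2/9$ for diffusive volatility and is always below $3/11$.

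Third, the form of the economic bound matters. A bound on the variance of the pricing kernel costs one derivative and a logarithm. A bound on its entropy costs one and a half derivatives, and permits no uniformly consistent estimator when $\alpha\le1/4$.

Section I sets out the model and relates it to earlier work. Section II characterizes the admissible pricing functions, Section III gives the minimax rates, and Section IV concludes. All proofs are in the Appendix.

## I. Risk Premia and the SPD

### A. The Model

Fix an expiration date $T$ and a horizon $\bar T>T$, and set the interest rate to zero. Information $(\mathcal F_t)$ is generated by $(W,B)$. Under the physical measure $P$, the processes $W_t-\mu t$ and $B_t$ are independent standard Brownian motions, where $\mu$ is a constant. The futures price $F$ and its volatility satisfy

$$
\frac{dF_t}{F_t}=\sigma_t\,dW_t,\qquad \sigma_t=\Sigma(Y_t),\qquad Y_t=y(t)+\int_0^tG(t-r)\,dU_r, \tag{1}
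$$

where $U=\rho W+\bar\rho B$ and $\bar\rho=\sqrt{1-\rho^2}$.

**Assumption A.**

1. $|\rho|<1$, and $y$ is deterministic and continuous.
2. $G(t)=t^{\alpha-1/2}\ell(t)$, where $0<\alpha<1$, $\ell\in C^2[0,\bar T]$ and $\ell(0)>0$.
3. $\Sigma$ is $C^2$, bounded, and bounded away from zero. Its first two derivatives are bounded, and $\Sigma'>0$.

An Ornstein–Uhlenbeck factor has $\alpha=1/2$. The long-memory factor of Comte and Renault (1998) has $\alpha>1/2$, and Gatheral, Jaisson, and Rosenbaum (2018) estimate $\alpha$ near $0.1$. Those papers take $\Sigma$ exponential; our assumption requires that it be smoothly capped and floored.

A *pricing measure* is a measure $Q\sim P$ under which $F$ is a martingale. Let $Q_0$ be the one under which $(W,B)$ is a standard Brownian motion. Every pricing measure has the form

$$
\frac{dQ}{dQ_0}=L=\exp\Big(\int_0^{\bar T}\lambda_t\,dB_t-\frac12\int_0^{\bar T}\lambda_t^2\,dt\Big), \tag{2}
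$$

where the predictable process $\lambda$ is, up to sign, the price of unhedgeable volatility risk. Write $H_Q(X)=E^Q(F_T-X)^+$ for the date-0 call price and $f_Q^*=H_Q''$ for the SPD. A subscript or superscript 0 refers to $Q_0$.

### B. Three Restrictions on the Pricing Kernel

Let $M=dQ/dP$ be the pricing kernel. Its instantaneous volatility, which is the maximal instantaneous Sharpe ratio, is $(\mu^2+\lambda_t^2)^{1/2}$. For $\Lambda>0$ define

$$
\begin{aligned}
\mathcal S(\Lambda)&=\{Q:\ |\lambda_t|\le\Lambda\ \text{for all }t\},\\
\mathcal V(\Lambda)&=\{Q:\ \operatorname{Var}^P M\le \operatorname{Var}^P M_0+\Lambda^2\},\\
\mathcal E(\Lambda)&=\{Q:\ E^P[M\ln M]\le E^P[M_0\ln M_0]+\Lambda^2\}.
\end{aligned} \tag{3}
$$

The first is the good-deal restriction of Cochrane and Saá-Requejo (2000). The second caps the variance studied by Hansen and Jagannathan (1991), and the third caps the entropy studied by Stutzer (1995). None requires $\lambda$ to be continuous, Markovian, or parametric.

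### C. Comparisons with Other Approaches

**Estimation.** The rate theory for SPDs that we know of takes regularity as given. Aït-Sahalia and Duarte (2003) and Yatchew and Härdle (2006) assume derivatives and obtain rates of the type in Stone (1980). Yuan (2009) obtains a nearly parametric rate by assuming a mixture of lognormals. Belomestny and Reiß (2006) assume a smooth Lévy density, and Lim and Zhang (2026) prove sharp rates for basket quotes under a Sobolev condition. Here the regularity class is derived, and the lower bounds use only alternatives that are equivalent to a known $P$.

**Regularity of densities.** Baños and Krühner (2017) show that a Brownian motion with bounded path-dependent drift has a density that is Hölder of every order below one. Like them, we compare an arbitrary drift with a reference model. Fournier and Printems (2010) and Romito (2018) treat irregular coefficients by freezing them just before the terminal date. That step gains the amount by which volatility moves, which corresponds here to order $2\alpha$. We obtain order $1+2\alpha$ for the density, in the supremum norm and at the endpoint, together with a converse.

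**Calibration.** Fitting option prices by changing only the drift of volatility is the idea behind the martingale Schrödinger bridges of Henry-Labordère (2019). To our knowledge, the pricing functions that a bounded drift can reach have not been characterized before. We borrow conditional normality from Romano and Touzi (1997). The short-time scaling of Malliavin derivatives is familiar from Alòs, León, and Vives (2007).

## II. The Smoothness of Option Prices

### A. A Sharpe-Ratio Bound Is a Smoothness Assumption

Fix a compact interval of strikes $J\subset(0,\infty)$ with nonempty interior. For $0<p<5$ let

$$
\|u\|_p=\sup_J|u|+\sup_{\delta>0}\ \sup_{X,\,X+5\delta\in J}\delta^{-p}\,|\nabla_\delta^5u(X)|, \tag{4}
$$

where $\nabla_\delta^5$ is the fifth difference with step $\delta$. For noninteger $p$ this is equivalent to the usual Hölder norm. For $p=4$ it defines the Zygmund class, which is slightly larger than $C^4$. From now on, $p=3+2\alpha$.

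**Theorem 1.** *Under Assumption A there are constants $0<c<C$ such that, for every $\Lambda\in(0,1]$:*

*(i) every $Q\in\mathcal S(\Lambda)$ satisfies $\|H_Q-H_0\|_p\le C\Lambda$;*

*(ii) for every continuous $u$ with $\|u\|_p\le c\Lambda$, some $Q\in\mathcal S(\Lambda)$ satisfies $H_Q=H_0+u$ on $J$.*

The benchmark $H_0$ is infinitely differentiable, so all roughness comes from the premium. The exponent has a simple interpretation. During the last $h^2$ units of time before expiration, the price moves by about $h$. A bounded premium acting over that period shifts volatility by about $h^{1+2\alpha}$, and its sign can depend on the price at resolution $h$. It can therefore create a ripple of width $h$ and height $h^{1+2\alpha}$ in the SPD. Part (i) says that no premium does more. Part (ii) says that such ripples can be combined freely across all locations and scales.

### B. An Application to Unlisted Strikes

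Exchanges list strikes on a grid. Theorem 1 measures what error-free quotes on that grid leave undetermined.

**Corollary 1.** *Let Assumption A hold, with $\Lambda\in(0,1]$ and $m\in\{0,1,2\}$. Consider all pairs $Q,Q'\in\mathcal S(\Lambda)$ whose call prices agree on $J\cap\delta\mathbb Z$. As $\delta\to0$, the supremum over these pairs of $\sup_J|H_Q^{(m)}-H_{Q'}^{(m)}|$ is of exact order $\Lambda\delta^{p-m}$.*

With diffusive volatility, the ambiguity is thus of order $\delta^4$ for unlisted calls, $\delta^3$ for digital options, and $\delta^2$ for the SPD.

### C. Does Stability over Time Add Smoothness?

Aït-Sahalia and Lo assume that option prices are a fixed function of the state. One might hope that premia which do not depend on calendar time produce smoother prices. They give no uniform improvement.

**Proposition 1.** *Let Assumption A hold, and fix $\Lambda>0$ and $p'\in(p,5)$. Let $Q_h$ be the pricing measure with $\lambda_t=\Lambda\cos(h^{-1}\ln F_t)$. Then $\|H_{Q_h}\|_{p'}\to\infty$ as $h\to0$.*

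With an Ornstein–Uhlenbeck factor, each $Q_h$ prices options by a fixed function of the futures price, volatility, strike, and time to expiration.

## III. Estimating SPDs from Option Prices

### A. The Data

The econometrician observes $n$ strikes $X_i$ and quotes

$$
H_i=E^Q\big[(F_{T_i}-X_i)^+\mid\mathcal F_{t_i}\big]+\varepsilon_i,\qquad i=1,\dots,n, \tag{5}
$$

where the expectation is taken with $X_i$ held fixed. The dates and expirations, $0\le t_i<T_i\le\bar T$, are deterministic and may change with $n$. The log strikes $x_i=\ln X_i$ are i.i.d. with a known density $\pi$ that is supported on $\ln J$, bounded, and bounded away from zero there. The errors are i.i.d. centered normal with a fixed positive variance. Strikes, errors, and the market are mutually independent.

The econometrician also knows $P$ and observes the whole path of $(W,B)$, drawn from $P$. The target is $f_Q^*(X_0)$ at a strike $X_0=e^{x_0}$ in the interior of $J$. For a class $\mathcal Q$, the minimax risk is

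$$
\mathcal R_n(\mathcal Q)=\inf_{\hat f}\ \sup_{Q\in\mathcal Q}\ E\,|\hat f-f_Q^*(X_0)|, \tag{6}
$$

where the supremum is restricted to measures with a continuous SPD.

### B. Minimax Rates

**Theorem 2.** *Let Assumption A hold, fix $\Lambda>0$, and define $r_n$ as follows.*

| Class $\mathcal Q$ | Rate $r_n$ | Bandwidth $h_n$ |
|---|---|---|
| $\mathcal S(\Lambda)$ | $n^{-(1+2\alpha)/(7+4\alpha)}$ | $n^{-1/(7+4\alpha)}$ |
| $\mathcal V(\Lambda)$ | $n^{-2\alpha/(5+4\alpha)}(\ln n)^{5/(10+8\alpha)}$ | $(n\ln n)^{-1/(5+4\alpha)}$ |
| $\mathcal E(\Lambda)$, $\alpha>1/4$ | $n^{-(4\alpha-1)/(8+8\alpha)}$ | $n^{-1/(4+4\alpha)}$ |
| $\mathcal E(\Lambda)$, $\alpha\le1/4$ | $1$ | none |

*(i) In all four cases $\mathcal R_n(\mathcal Q)\ge c\,r_n$ for large $n$, with $c>0$ independent of the dates and expirations.*

*(ii) In the first three cases every $Q\in\mathcal Q$ has a continuous SPD. If a fixed positive fraction of the quotes have $(t_i,T_i)=(0,T)$, then $\mathcal R_n(\mathcal Q)\le C\,r_n$.*

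A kernel estimator attains the upper bound. Let $k$ be smooth, even, and supported in $[-1,1]$, with integral one and vanishing moments of orders one to five. Put $k_h(z)=h^{-1}k(z/h)$. Summing over the $n_0$ quotes with $(t_i,T_i)=(0,T)$, set

$$
\hat f=\frac1{n_0X_0}\sum_i\frac{H_i}{X_i\,\pi(x_i)}\,(k_h''-k_h')(x_i-x_0),\qquad h=h_n. \tag{7}
$$

This estimator uses nothing about $P$ except $\alpha$.

### C. Implications for Kernel Estimators

Table I evaluates the exponents.

**Table I: Exponent of $1/n$ in the Minimax Rate**

| Volatility | Sharpe ratio | Variance | Entropy |
|---|---|---|---|
| Rough, $\alpha=0.1$ | 0.162 | 0.037 | 0 |
| Diffusive, $\alpha=0.5$ | 0.222 | 0.143 | 0.083 |
| Long memory, $\alpha=0.8$ | 0.255 | 0.195 | 0.153 |

With diffusive volatility and bounded Sharpe ratios, the minimax rate is the Aït-Sahalia–Lo rate with $p=4$ and $d=1$. Neither higher-order kernels nor knowledge of the asset dynamics can improve it. Their implemented estimator has $d=3$ and nominal rate $n^{-2/11}$. No estimator of the date-0 SPD attains that rate uniformly over $\mathcal S(\Lambda)$ when $\alpha<3/14$, or over $\mathcal V(\Lambda)$ when $\alpha\le5/7$.

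Our target is the SPD conditional on all date-0 information, and the least favorable premium acts only near the expiration date. We do not claim a minimax rate for an SPD averaged over omitted variables, or for the subclass of time-homogeneous premia. For that subclass we prove only Proposition 1.

## IV. Conclusion

In the models of Assumption A, a Sharpe-ratio bound gives the call-pricing function exactly $3+2\alpha$ derivatives in the strike, in the Hölder–Zygmund sense. The smoothness required by nonparametric SPD estimators can therefore be derived from an economic restriction. It cannot be increased by learning the law of asset prices, and it declines when the restriction is weakened to a variance or entropy bound. Models with jumps, unbounded volatility, or perfect correlation are outside our results.

## Appendix

### I. Notation and Standard Facts

Positive constants $c,C$ may change from line to line. They never depend on $n$, $h$, or the member $Q$ of a class. In Theorem 1 and Corollary 1 they do not depend on $\Lambda$. We write $E_t^0$ for the $Q_0$-expectation given $\mathcal F_t$, and $\varphi$ for the standard normal density.

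Let $R=\ln F$, let $q_Q$ be the density of $R_T$ under $Q$, and put $\Pi_Q(x)=E^Q(1-e^{R_T-x})^+$. Then

$$
H_Q(e^x)=e^x\Pi_Q(x)+F_0-e^x,\qquad \Pi_Q''+\Pi_Q'=q_Q,\qquad f_Q^*(e^x)=e^{-x}q_Q(x). \tag{A1}
$$

**Smoothness classes.** The norm (4) defines the restriction of $B^p_{\infty,\infty}(\mathbb R)$ to the interval. We use the following standard properties (Triebel (1983)), valid for every order in $(0,5)$. The space is preserved by smooth changes of variable and by multiplication by smooth functions. We may therefore prove Theorem 1 for $\Pi_Q$ on $I=\ln J$. If $u=\sum_{j\ge0}u_j$ on $I$ and

$$
\sup|u_j^{(i)}|\le b\,2^{j(i-p)} \tag{A2}
$$

for $0\le i\le5$, then $\|u\|_p\le Cb$. Conversely, every $u$ in the space has such a representation with $b=C\|u\|_p$. In it, (A2) holds on $\mathbb R$ for $0\le i\le6$, and all $u_j$ are smooth and supported in a fixed compact interval $I'\supset I$.

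**Conditional normality.** Under $Q_0$, the process $V=\bar\rho W-\rho B$ is a Brownian motion independent of $U$, and $W=\rho U+\bar\rho V$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole path of $U$. Given $\mathcal G_t$, the variable $R_{t+s}$ is normal with mean and variance

$$
a=R_t+\rho\int_t^{t+s}\sigma\,dU-\frac12\int_t^{t+s}\sigma^2dr,\qquad v=\bar\rho^2\int_t^{t+s}\sigma^2dr.
$$

Hence

$$
cs\le v\le Cs,\qquad E_t^0|a-R_t|^4\le Cs^2. \tag{A3}
$$

In particular, $q_0$ has bounded derivatives of all orders. To replace $a$ by $R_t$ we use, for $r>0$,

$$
\frac1{1+|z-a|/r}\le\frac{1+|a-R_t|/r}{1+|z-R_t|/r}. \tag{A4}
$$

**Changes of measure.** Under $Q$, the processes $W$ and $\tilde B=B-\int\lambda\,dt$ are Brownian motions. The kernel $M_0=\exp(-\mu W_{\bar T}+\mu^2\bar T/2)$ thus has the same law under every $Q$. With $A=\int_0^{\bar T}\lambda_t^2dt$, the standard entropy identity gives

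$$
E^P[M\ln M]-E^P[M_0\ln M_0]=E^Q\ln L=\tfrac12E^QA. \tag{A5}
$$

On $\mathcal V(\Lambda)$ we have the stronger bound

$$
E^Qe^{A/16}\le C. \tag{A6}
$$

Indeed, $E^QM=E^PM^2\le C$, so $E^QL^{1/2}\le(E^QM)^{1/2}(E^QM_0^{-1})^{1/2}\le C$. The variable $Z=\exp(-\frac12\int\lambda\,d\tilde B-A/8)$ has $E^QZ\le1$, and $L^{1/2}Z=e^{A/8}$. The Cauchy–Schwarz inequality gives (A6).

**A pricing identity.** For a Malliavin-differentiable random variable, the integrand in the martingale representation is the conditional expectation of the Malliavin derivative. This is the Clark–Ocone formula (Nualart (2006, Section 1.3)). The derivative of $R_T$ with respect to $B$ at time $t$ is

$$
\Gamma_t=\bar\rho\int_t^T\Sigma'(Y_r)G(r-t)\,(dW_r-\sigma_r\,dr),\qquad E_t^0\Gamma_t^2\le C(T-t)^{2\alpha}.
$$

For $g\in C_c^\infty$ the formula gives $g(R_T)=E^0g(R_T)+\int b^W_t\,dW_t+\int b_t\,dB_t$, with bounded integrands. Taking $Q$-expectations, for $Q$ in any of the three classes,

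$$
(E^Q-E^0)\,g(R_T)=E^Q\int_0^T\lambda_tb_t\,dt,\qquad b_t=E_t^0[g'(R_T)\Gamma_t]. \tag{A7}
$$

### II. The Price of a Narrow Spread

A *spread of order $N$*, with width $h\in(0,1]$ and center $x$, is a function

$$
g(z)=h^{-1}\Psi^{(N)}\big((z-x)/h\big),
$$

where $\Psi$ is a fixed smooth function supported in $[-2,2]$. Integration by parts gives $|E^0g(R_T)|\le Ch^N$.

**Lemma 1.** *For such a spread, with $s=T-t$ and $r=\max(h,\sqrt s)$,*

$$
|b_t|\le Cs^\alpha r^{-2}(h/r)^N\big(1+|R_t-x|/r\big)^{-2}.
$$

*Proof.* Suppose first that $s\le h^2$. By Cauchy–Schwarz,

$$
|b_t|\le Ch^{-2}s^\alpha\,Q_0(|R_T-x|\le2h\mid\mathcal F_t)^{1/2}.
$$

The probability is at most $C(1+|R_t-x|/h)^{-4}$, because $E_t^0|R_T-R_t|^4\le Ch^4$.

For the other case, note that $(R_T,\Gamma_t)$ is jointly normal given $\mathcal G_t$. With $\zeta=(z-a)/\sqrt v$, we have $E^0[\Gamma_t\mid\mathcal G_t,R_T=z]=\gamma_0+\gamma_1\zeta$, where $\gamma_0^2+\gamma_1^2\le E^0[\Gamma_t^2\mid\mathcal G_t]$. Thus

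$$
b_t=E_t^0\int g'(z)\,\Xi(z)\,dz,\qquad \Xi(z)=v^{-1/2}(\gamma_0+\gamma_1\zeta)\varphi(\zeta). \tag{A8}
$$

If $s>h^2$, then $N+1$ integrations by parts bound the inner integral by

$$
Ch^N\sup_{|z-x|\le2h}|\Xi^{(N+1)}(z)|\le Ch^Nr^{-N-2}(|\gamma_0|+|\gamma_1|)(1+|x-a|/r)^{-2}.
$$

Apply (A4), Cauchy–Schwarz, and (A3). ∎

Define the modulus

$$
w(h)=\begin{cases}h^{1+2\alpha}&\text{for }\mathcal S(\Lambda),\\ h^{2\alpha}\sqrt{\ln(e/h)}&\text{for }\mathcal V(\Lambda),\\ h^{2\alpha-1/2}&\text{for }\mathcal E(\Lambda)\text{ with }\alpha>1/4.\end{cases}
$$

**Lemma 2.** *In these three cases, spreads of order three satisfy $|(E^Q-E^0)g(R_T)|\le Cw(h)$, uniformly in $x$, $h$ and $Q$. On $\mathcal S(\Lambda)$ with $\Lambda\le1$, the bound is $C\Lambda w(h)$ with $C$ independent of $\Lambda$.*

*Proof.* **Step 1: decomposition in time.** Put $r_j=2^jh$, let $\mathcal T_j=[(T-r_j^2)^+,T]$, and define

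$$
\Phi_j=r_j^{-1}\sup_{t\in\mathcal T_j}(1+|R_t-x|/r_j)^{-2}\le h^{-1},\qquad A_j=\int_{\mathcal T_j}\lambda_t^2\,dt.
$$

Split (A7) over $\mathcal T_0$ and the sets $\mathcal T_j\setminus\mathcal T_{j-1}$. Lemma 1 and $\int_{\mathcal T_j}|\lambda|\le r_jA_j^{1/2}$ give, for a spread of order $N$,

$$
|(E^Q-E^0)g(R_T)|\le C\sum_{j\ge0}2^{-jN}r_j^{2\alpha}\,E^Q[\Phi_jA_j^{1/2}]. \tag{A9}
$$

**Step 2: reduction to the terminal law.** Let $m(h)=h^{-1}\sup_zQ(|R_T-z|\le h)$. Fix $z$, and let $\tau$ be the first time in $\mathcal T_j$ at which $|R_t-z|\le r_j$. Since volatility is bounded, $E^Q[|R_T-R_\tau|\mid\mathcal F_\tau]\le Cr_j$ on $\{\tau\le T\}$. Markov's inequality then gives

$$
Q(\tau\le T)\le2Q(|R_T-z|\le C'r_j)\le Cr_j\,m(h).
$$

Take $z=x+lr_j$ and sum over $l\in\mathbb Z$ with weights $(1+|l|)^{-2}$. This shows that $E^Q\Phi_j\le Cm(h)$. We can now bound $E^Q[\Phi_jA_j^{1/2}]$ in each class.

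- On $\mathcal S(\Lambda)$ it is at most $C\Lambda\min(r_j,\sqrt T)\,m(h)$.
- On $\mathcal V(\Lambda)$, split according to whether $A\le32\ln(e/h)$. By (A6), $E^Q[A^{1/2};A>32\ln(e/h)]\le Ch$. The result is at most $C(1+m(h))\sqrt{\ln(e/h)}$.
- On $\mathcal E(\Lambda)$, (A5) bounds it by $(E^Q\Phi_j^2\;E^QA)^{1/2}\le C(1+m(h))h^{-1/2}$.

Since $\alpha<1$, the series (A9) converges in all cases for $N=2$ and $N=3$. For $N=3$ its sum is at most $C(1+m(h))w(h)$, with the extra factor $\Lambda$ on $\mathcal S(\Lambda)$. For $N=2$ it is at most $C(1+m(h))h^\iota$ for some $\iota\in(0,1)$; here we use the bound $\sqrt T$ on $\mathcal S(\Lambda)$.

**Step 3: $m$ is bounded.** Let $\phi$ be a smooth, even probability density supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Put $\phi_h=h^{-1}\phi(\cdot/h)$ and $d_j=\sup_xE^Q\phi_{2^{-j}}(R_T-x)$. For $h=2^{-j}$ with $j\ge1$, the function $\phi_h-\phi_{2h}$ is a spread of order two, and $m(h)\le Cd_{j-1}$. By Step 2,

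$$
1+d_j\le(1+d_{j-1})(1+C2^{-j\iota}).
$$

Since $d_0\le\sup\phi$, the $d_j$ are uniformly bounded. Hence $m$ is bounded on $(0,1]$, and the case $N=3$ proves the lemma. ∎

### III. The Response of Prices to a Short-Lived Premium

Let $h$ be small and put $t_0=T-h^2$.

**Lemma 3.** *Let $\sigma,\sigma'$ be processes on $[t_0,T]$ with values in $[0,\sup\Sigma]$ and $|\sigma-\sigma'|\le\epsilon$, progressively measurable in a filtration in which $W$ is a Brownian motion. Let $\Delta=\int\sigma\,dW-\frac12\int\sigma^2dt$, define $\Delta'$ likewise, and put*

$$
D(z)=E\big[(1-e^{\Delta'-z})^+-(1-e^{\Delta-z})^+\big].
$$

*Then $|D(z)|\le C\epsilon he^{-|z|/h}$ and $\int D=\frac12E\int_{t_0}^T(\sigma'^2-\sigma^2)\,dt$. The same holds conditionally on the information at $t_0$.*

*Proof.* Since $Ee^\Delta=Ee^{\Delta'}=1$, we may replace the put payoff by $(e^{\Delta-z})-1$ truncated at zero, that is, by $(e^{\Delta-z}-1)^+$, when $z>0$. Let $\Delta^*=\max(|\Delta|,|\Delta'|)$. The difference of payoffs is then at most

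$$
|\Delta'-\Delta|\,e^{\Delta^*}1\{\Delta^*\ge|z|\}\le|\Delta'-\Delta|\,e^{2\Delta^*/h}e^{-|z|/h}.
$$

We have $E|\Delta'-\Delta|^2\le C\epsilon^2h^2$ and $Ee^{4\Delta^*/h}\le C$, which proves the first claim. The modified payoff integrates over $z$ to $e^\Delta-1-\Delta$, whose mean is $\frac12E\int\sigma^2dt$. ∎

Let $\xi$ have mean zero and depend only on the increments of $B$ after $t_0$. For $T'\in[t_0,\bar T]$ define

$$
\kappa_{T'}(z)=E_{t_0}^0\big[\xi\,(1-e^{R_{T'}-R_{t_0}-z})^+\big],\qquad \kappa=\kappa_T.
$$

This random function depends on the past only through $U$. For $t<t_0$, let $\varpi_t$ be the normal density of $R_{t_0}$ given $\mathcal G_t$. Let $\theta(\cdot)$ be a bounded function that may depend on $U$ up to time $t_0$. Conditioning first on $\mathcal F_{t_0}$ and then on $\mathcal G_t$ gives

$$
E_t^0\big[\theta(R_{t_0})\,\xi\,(1-e^{R_{T'}-x})^+\big]=E_t^0\big[\big((\theta\varpi_t)*\kappa_{T'}\big)(x)\big]. \tag{A10}
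$$

Write $\varpi=\varpi_0$. By (A3), its derivatives are uniformly bounded. Moreover, $\varpi\ge c$ on $I'$ on the event $\Omega=\{|a|\le C\}$, which we can choose with $Q_0(\Omega)\ge1/2$. This event depends only on $U$ up to time $t_0$.

We use two choices of $\xi$, each with a strength $\epsilon$.

**(a)** Let $\xi=\tanh\beta$, where $\beta$ is the standardized increment of $B$ over $[t_0,T-h^2/4]$. Set $\epsilon=h^{2\alpha}$.

**(b)** Let $\lambda^\circ$ equal $\nu/h$, $-2\nu/h$ and $\nu/h$ on the three consecutive intervals of length $h^2$ that start at $t_0$, and zero elsewhere. Let $L^\circ$ be the corresponding density (2), and put $\xi=L^\circ-1$. Set $\epsilon=\nu h^{2\alpha}$, where $\nu>0$ is such that $\epsilon\le1$.

**Lemma 4.** *For small $h$, both choices satisfy*

$$
|\kappa(z)|\le C\epsilon he^{-|z|/h},\qquad \int\kappa\ge0,\qquad E^0\Big[1_\Omega\int\kappa\Big]\ge c\,\epsilon h^2. \tag{A11}
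$$

*Choice (b) also satisfies $\int|\kappa_{T'}|\le C\epsilon h^2$ for every $T'\in[t_0,\bar T]$. The constants do not depend on $\nu$.*

*Proof.* In case (b), put $\eta(t)=\bar\rho\int_0^tG(t-r)\lambda^\circ(r)\,dr$. By the Cameron–Martin theorem, $\kappa$ is the function $D$ of Lemma 3 for $\sigma=\Sigma(Y)$ and $\sigma'=\Sigma(Y+\eta)$.

In case (a), put

$$
\eta(t)=\operatorname{Cov}(Y_t,\beta)=\frac{2\bar\rho}{\sqrt3\,h}\int_{t_0}^{t\wedge(T-h^2/4)}G(t-r)\,dr,\qquad Y^\circ=Y-\beta\eta.
$$

Then $\beta$ is independent of $(W,Y^\circ,\mathcal F_{t_0})$, and $W$ remains a Brownian motion when the path of $B$ is added to the initial information. Conditioning on $\beta=\pm\gamma$ gives

$$
\kappa=\int_0^\infty\tanh(\gamma)\,D_\gamma\,\varphi(\gamma)\,d\gamma,
$$

where $D_\gamma$ is the function of Lemma 3 for $\sigma=\Sigma(Y^\circ-\gamma\eta)$ and $\sigma'=\Sigma(Y^\circ+\gamma\eta)$.

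In both cases, $G(t)\asymp t^{\alpha-1/2}$ near zero implies $0\le\eta\le C\epsilon$ on $[t_0,T]$ and $\int_{t_0}^T\eta\ge c\epsilon h^2$. Lemma 3 and the monotonicity of $\Sigma$ give the first two claims in (A11).

For the third, choose a bounded interval that contains $Y_t$ (respectively $Y_t^\circ$) with probability at least $3/4$ for each $t$. That event meets $\Omega$ with probability at least $1/4$. On any bounded interval, $(\Sigma^2)'\ge c$. Integrate over $t$ and, in case (a), over $\gamma\in[0,1]$.

It remains to treat general $T'$ in case (b). We have $\int\lambda^\circ dt=\int t\lambda^\circ dt=0$ and $|G''(t)|\le Ct^{\alpha-5/2}$. Taylor's formula for $u>4$, and a direct bound for $u\le4$, give

$$
|\eta(t_0+uh^2)|\le C\epsilon(1+u)^{\alpha-5/2}.
$$

Hence $\int_{t_0}^{\bar T}|\eta|\le C\epsilon h^2$.

For $\gamma\in[0,1]$, let $\Delta_\gamma$ be the log return over $[t_0,T']$ with volatility $\sigma^\gamma=\Sigma(Y+\gamma\eta)$. Its $L^2$ derivative in $\gamma$ is $\int e_t(dW_t-\sigma_t^\gamma dt)$, where $e_t=\Sigma'(Y_t+\gamma\eta(t))\,\eta(t)$. Its Malliavin derivative with respect to $W$ is

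$$
\mathcal D_t=\sigma_t^\gamma+\rho\int_t^{T'}\Sigma'(Y_r+\gamma\eta(r))\,G(r-t)\,(dW_r-\sigma_r^\gamma dr),
$$

and $E_{t_0}^0|\mathcal D_t|\le C$.

Take $\phi\in C_c^\infty$ with $|\phi|\le1$, and put $g(x)=\int\phi(z)(1-e^{x-z})^+dz$. Then $|g'|\le1$ and $g''=g'+\phi$. The Clark–Ocone formula and the Itô isometry give

$$
\frac{d}{d\gamma}E_{t_0}^0g(\Delta_\gamma)=E_{t_0}^0\int_{t_0}^{T'}e_t\big[g''(\Delta_\gamma)\mathcal D_t-g'(\Delta_\gamma)\sigma_t^\gamma\big]dt.
$$

The right side is at most $C\int|\eta|$ in absolute value. Since $\int\phi\,\kappa_{T'}=E^0_{t_0}[g(\Delta_1)-g(\Delta_0)]$, taking the supremum over $\phi$ completes the proof. ∎

### IV. Proofs of Theorem 1 and Corollary 1

**Part (i).** Let $u=\Pi_Q-\Pi_0$. Pinsker's inequality and (A5) give $\sup|u|\le C\Lambda$. Hence $u_0=k*u$ satisfies (A2) with $b=C\Lambda$.

For $j\ge1$, put $h=2^{-j}$ and $u_j=(k_h-k_{2h})*u$. The moments of $k_h-k_{2h}$ of orders zero to five vanish, so it equals $h^{-1}\Psi^{(6)}(\cdot/h)$ for a fixed smooth $\Psi$ supported in $[-2,2]$. Therefore

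$$
u_j^{(i)}=h^{2-i}\,\big[h^{-1}\Psi^{(4+i)}(\cdot/h)\big]*u''.
$$

The bracket is a spread of order three. Since $u'(x)=\int_{-\infty}^xe^{z-x}(q_Q-q_0)(z)\,dz$, the function $u''$ equals $q_Q-q_0$ minus its convolution with a probability density. Lemma 2 now gives $|u_j^{(i)}|\le C\Lambda h^{p-i}$, which is (A2).

**Part (ii).** For a bounded random variable $Z$, write $\mathcal AZ(x)=E^0[Z(1-e^{R_T-x})^+]$. We first solve $\mathcal AZ=u$ approximately.

Decompose $u=\sum u_j$ as in (A2). Let $h_j=h_02^{-j}$, with $h_0$ small, and $t_j=T-h_j^2$. Apply choice (a) at scale $h_j$ to obtain $\xi_j$, $\kappa_j$, $\varpi^{(j)}$ and $\Omega_j$. Note that $\xi_j$ depends only on the increment of $B$ over $[t_j,t_{j+1}]$. Put

$$
m_j=E^0\Big[1_{\Omega_j}\int\kappa_j\Big]\ge ch_j^{2+2\alpha},\qquad
\theta_j=\frac{1_{\Omega_j}\,u_j}{m_j\,\varpi^{(j)}},\qquad
Z=\sum_j\theta_j(R_{t_j})\,\xi_j.
$$

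Because $p-(2+2\alpha)=1$, we have $|\theta_j|\le C(h_0)\|u\|_p2^{-j}$. By Clark–Ocone, $\xi_j$ is an integral against $B$ over $[t_j,t_{j+1}]$ with integrand at most $2/h_j$. These intervals do not overlap, so

$$
Z=\int\vartheta_t\,dB_t,\qquad |Z|+|\vartheta_t|\le C(h_0)\|u\|_p. \tag{A12}
$$

By (A10), $\mathcal AZ=\sum_ju_j*\bar\kappa_j$, where $\bar\kappa_j=E^0[1_{\Omega_j}\kappa_j]/m_j$ is deterministic. By (A11), $\int\bar\kappa_j=1$ and $\int|z\bar\kappa_j(z)|\,dz\le Ch_j$. Thus, for $0\le i\le5$,

$$
|(u_j*\bar\kappa_j-u_j)^{(i)}|\le Ch_j\sup|u_j^{(i+1)}|\le Ch_0\|u\|_p\,2^{j(i-p)},
$$

with $C$ independent of $h_0$. Fix $h_0$ so small that $\|\mathcal AZ-u\|_p\le\frac12\|u\|_p$.

Repeat the construction with the residual $u-\mathcal AZ$, and so on, and add the results. The norms of the residuals decrease geometrically. We obtain a $Z$ that satisfies (A12), with twice the constant, and $\mathcal AZ=u$ exactly on $I$.

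If $\|u\|_p\le c\Lambda$ with $c$ small, then $|Z|\le1/2$ and $|\vartheta|\le\Lambda/2$. Set $L=1+Z$. Its density process $L_t=1+\int_0^t\vartheta\,dB$ is at least $1/2$. It therefore has the form (2) with $\lambda=\vartheta/L_t$ and $|\lambda|\le\Lambda$. Finally, $\Pi_Q-\Pi_0=\mathcal AZ=u$ on $I$. ∎

**Corollary 1.** The difference $u=H_Q-H_{Q'}$ has $\|u\|_p\le C\Lambda$. Split its decomposition (A2), now taken on $J$, as $u_-+u_+$, where $u_-$ collects the terms with $2^j\le1/\delta$. Then

$$
|u_+^{(i)}|\le C\Lambda\delta^{p-i}\quad(i\le2),\qquad |u_-^{(5)}|\le C\Lambda\delta^{p-5}.
$$

At listed strikes, $|u_-|=|u_+|\le C\Lambda\delta^p$. Lagrange interpolation at the five nearest listed strikes gives $|u_-^{(m)}|\le C\Lambda\delta^{p-m}$. For the lower bound, take $Q'=Q_0$ and apply Theorem 1(ii) to $u(X)=c\Lambda\delta^p\sin(\pi X/\delta)$. ∎

### V. Proof of Theorem 2

**Upper bounds.** The function $k_h-k_{2h}$ is a spread of order three. By Lemma 2 and the smoothness of $q_0$,

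$$
\sup|(k_h-k_{2h})*q_Q|\le Cw(h).
$$

Summing over dyadic scales shows that $q_Q$ has a continuous version and that $\sup|k_h*q_Q-q_Q|\le Cw(h)$.

By (A1) and integration by parts, the estimator (7) has mean $(k_h*q_Q)(x_0)/X_0$ for small $h$. Call prices are at most $F_0$, so its variance is at most $C/(nh^5)$. The bandwidths in the theorem satisfy

$$
w(h_n)\asymp(nh_n^5)^{-1/2}\asymp r_n,
$$

which proves (ii).

**Lower bounds.** We compare $Q_0$ with one alternative. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi''(0)\ne0$. For a large constant $K$, put $\theta(x)=\psi((x-x_0)/(Kh))$. With $\xi$ as in choice (b), and writing $\theta$ for $\theta(R_{t_0})$, define

$$
L=1+\theta\xi=1-\theta+\theta L^\circ>0.
$$

This is a pricing measure, with $\lambda_t=\lambda^\circ(t)\,\theta L_t^\circ/L_t$.

**Step 1: the SPDs differ.** By (A1) and (A10), $q_Q-q_0=E^0[\Theta*\kappa]$, where $\Theta=(\theta\varpi)''+(\theta\varpi)'$. In particular, $q_Q$ is continuous. When $Kh\le1$,

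$$
\Theta(x_0)=(Kh)^{-2}\big[\psi''(0)\varpi(x_0)+O(Kh)\big],\qquad |\Theta'|\le C(Kh)^{-3}.
$$

Together with (A11), this gives

$$
|q_Q(x_0)-q_0(x_0)|\ge\epsilon K^{-2}(c-CKh-C/K),
$$

where $c$ and $C$ do not depend on $K$. Fix $K$ large. For small $h$, the two targets then differ by at least $c\epsilon$.

**Step 2: the alternative is admissible.** Note that $\int(\lambda^\circ)^2dt=6\nu^2$ and $E^0\theta\le Ch$.

- For $\mathcal S(\Lambda)$, use $|\lambda|\le2\nu/h$ and take $\nu=\Lambda h/2$.
- For $\mathcal V(\Lambda)$, independence of $\xi$ from $(W,\mathcal F_{t_0})$ gives
$$
E^PM^2-E^PM_0^2=(e^{6\nu^2}-1)\,E^0[M_0\theta^2]\le Ce^{6\nu^2}h^{1/2}.
$$
Take $\nu^2=\ln(1/h)/24$, so that the right side tends to zero.
- For $\mathcal E(\Lambda)$, convexity gives $E^0[L\ln L]\le3\nu^2E^0\theta\le C\nu^2h$. Take $\nu=c_1\min(h^{-1/2},h^{-2\alpha})$ with $c_1$ small.

In the first three cases of the theorem, $\epsilon\asymp w(h)$. In the fourth, $\epsilon=c_1$.

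**Step 3: the quotes are nearly the same.** The path of $R$ is continuous and $P(R_T=x_0)=0$. Hence, for some $\delta_0>0$, the event

$$
\mathcal B=\{|R_t-x_0|\ge\delta_0\text{ for all }t\in[T-\delta_0,T]\}
$$

has $P$-probability at least $1/2$. Let $h$ be small enough that $h^2$ and $Kh$ are at most $\delta_0/2$. On $\mathcal B$ we have $\theta(R_{t_0})=0$, so quotes with $t_i\ge t_0$ have the same mean under both measures. So do quotes with $T_i\le t_0$.

Now take $t<t_0<T'$. By (A10) and put-call parity, the two call prices at log strike $x$ differ by $e^xE_t^0[((\theta\varpi_t)*\kappa_{T'})(x)]$. By the inequalities of Minkowski and Young, and Lemma 4, the $L^2(I)$ norm of this difference is at most

$$
C\epsilon h^2\cdot h^{1/2}\,E_t^0\sup_{|z-x_0|\le Kh}\varpi_t(z).
$$

By (A3) and (A4), the expectation is at most

$$
\frac{C}{\sqrt{t_0-t}+(|R_t-x_0|-Kh)^+}.
$$

This is bounded on $\mathcal B$, uniformly in $t<t_0$. Consequently, given almost any path in $\mathcal B$, the Kullback–Leibler divergence between the two laws of $(X_i,H_i)_{i\le n}$ is at most $Cn\epsilon^2h^5$.

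**Step 4: conclusion.** Take $h=h_n$ in the first three cases and $h=n^{-1/5}$ in the fourth. Then $\epsilon\asymp r_n$ and the divergence is bounded. Two laws with divergence at most $C$ overlap by at least $e^{-C}/2$, meaning that the minimum of their densities has at least that integral (Tsybakov (2009, Lemma 2.6)). The path has law $P$ under both hypotheses, so the laws of the full data overlap by at least $e^{-C}/4$. The sum of the two risks of any estimator is at least this overlap times the distance between the targets. By Step 1, $\mathcal R_n(\mathcal Q)\ge cr_n$. ∎

### VI. Proof of Proposition 1

Let $\chi\ge0$ be smooth, nonzero, and supported in the interior of $I$. Apply (A7) to $g(x)=\chi(x)\cos(x/h)$ and $Q=Q_h$, and write $t=T-uh^2$.

For $u\le1$, Cauchy–Schwarz gives $|b_t|\le Ch^{2\alpha-1}$. For $u>1$, integrate (A8) by parts six times against $e^{iz/h}$, using $\int|\Xi^{(j)}|\le C(T-t)^{-j/2}(|\gamma_0|+|\gamma_1|)$. This gives $|b_t|\le Ch^{2\alpha-1}u^{\alpha-3}$. Hence

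$$
|h^{1-2\alpha}b_t|\le C(1+u)^{-2}. \tag{A13}
$$

Now fix $u$, and put

$$
Z_1=h^{-1}(W_T-W_t),\qquad Z_2=h^{-2\alpha}\int_t^T(r-t)^{\alpha-1/2}dW_r.
$$

These are centered normal variables independent of $\mathcal F_t$. The first has variance $u$, and their covariance is $u^{\alpha+1/2}/(\alpha+\frac12)$. Since $Y$ is continuous in $L^2$, as $h\to0$ we have, in $L^2(Q_0)$,

$$
hg'(R_T)+\chi(R_t)\sin(R_t/h+\sigma_tZ_1)\to0,\qquad h^{-2\alpha}\Gamma_t-\bar\rho\,\ell(0)\Sigma'(Y_t)Z_2\to0.
$$

Gaussian integration by parts then shows that

$$
h^{1-2\alpha}b_t+\chi(R_t)\cos(R_t/h)\,\omega(u,Y_t)\to0
$$

in $Q_0$-probability, where

$$
\omega(u,y)=\bar\rho\,\ell(0)\,\Sigma(y)\Sigma'(y)\,\frac{u^{\alpha+1/2}}{\alpha+\frac12}\,e^{-\Sigma(y)^2u/2}>0.
$$

The premium is bounded, so $E^0L^2$ and $E^0L^{-1}$ are bounded uniformly in $h$. By (A13) and dominated convergence,

$$
h^{-1-2\alpha}(E^Q-E^0)g(R_T)=-\Lambda\int_0^{T/h^2}E^Q[S_u]\,du+o(1),
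$$

where $S_u=\chi(R_t)\cos^2(R_t/h)\,\omega(u,Y_t)\ge0$. For $u\in[1,2]$ and small $h$, conditional normality gives $E^0\sqrt{S_u}\ge c$. Therefore $E^QS_u\ge(E^0\sqrt{S_u})^2/E^0L^{-1}\ge c$, and

$$
|(E^Q-E^0)g(R_T)|\ge ch^{p-2}.
$$

By (A1), the left side also equals $|\int(g''-g')(\Pi_Q-\Pi_0)|$. Decompose $\Pi_Q-\Pi_0$ as in (A2) with exponent $p'$; if its norm is infinite there is nothing to prove. Bound the terms with $2^j\ge1/h$ directly, and integrate the others by parts five times against $e^{ix/h}$. This gives the upper bound $Ch^{p'-2}\|\Pi_Q-\Pi_0\|_{p'}$. Hence $\|\Pi_Q-\Pi_0\|_{p'}\ge ch^{p-p'}\to\infty$. Since $\Pi_0$ is smooth, the proposition follows. ∎
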